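# Two Time-scale Stochastic Approximation with Controlled Markov Noise and No Fast Attractor: Discounted Averaging and Lock-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two time-scale stochastic approximation is usually analyzed by assuming that the faster recursion equilibrates. We remove this assumption from the theorem of Karmakar and Bhatnagar on recursions with controlled Markov noise, and put no other assumption in its place. The slower iterate then tracks a differential inclusion obtained by averaging over *discounted* occupation measures on the chain recurrent set of the faster dynamics. The discount rate is an explicit function of the step sizes.

We show that this rate is the smallest possible for every admissible pair of step-size sequences. In particular, averaging over invariant measures is valid for all systems exactly when the rate is zero, and it can fail for monotone step sizes of orders $1/n$ and $1/(n\log n)$.

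Finally, we treat local attractors without assuming bounded iterates. We obtain a two time-scale Kushner–Clark lemma, lock-in probability bounds, and a criterion for convergence with positive probability.

## 1. Brief Introduction and Organization

Karmakar and Bhatnagar [11], [10, Chapter 2, Theorem 1] extended Borkar's two time-scale theorem [5] to controlled Markov noise. Their central hypothesis, (A6), requires the faster inclusion to have a singleton global attractor $\lambda(\theta)$ that is Lipschitz in the slow variable and admits a Lyapunov function.

Two other results relax this hypothesis. Yaji and Bhatnagar [16] allow set-valued drifts and an upper semicontinuous family of global attractors, and average over measures carried by the whole attractor. Borkar [8] assumes no attractor and averages over invariant measures of the faster flow. His noise is a finite irreducible chain with no additional control.

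We obtain the following results.

1. Theorem 1 identifies the slow dynamics with no hypothesis on the fast dynamics. It allows compact state spaces, arbitrary controls and non-unique stationary distributions. The limiting inclusion depends on a number $\kappa(a,b)\in[0,\infty]$ computed from the step sizes. It can be strictly smaller than the inclusions of [10] and [16], even under their hypotheses.
2. Theorem 2 shows that $\kappa(a,b)$ can never be lowered. Theorem 3 shows that for autonomous noise-free fast recursions, every measure admitted by Theorem 1 at a positive rate occurs for some step sizes. It follows that the conclusion of [8], which its arXiv version states under the Robbins–Monro conditions and time-scale separation alone, needs a further step-size condition.
3. Theorem 4 treats local attractors. It answers the questions on convergence with positive probability and on lock-in raised in [10, Section 2.3 and Chapter 6]. Earlier bounds of this kind concern one time scale [6], one-way coupling [10, Chapter 4], martingale noise [9], or projected schemes with a contractive fast map [15]. For global stability criteria, see [14].

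Several ingredients are borrowed. We treat controlled noise through occupation measures as in [7, 11], and chain transitivity as in [3]. Averaging over invariant measures is due in the deterministic setting to, among others, Artstein and Vigodner [1]. The test-function description of such measures is used in [4, 8]. Variation conditions on the ratio of weights to steps appear in [13]. The exponential weights in Theorem 3 are related to the classical limit distributions of $\log n$ modulo one [12].

Section 2 gives the assumptions and states the main theorem, which is proved in Section 3. Section 4 establishes sharpness, Section 5 deals with local attractors, and Section 6 concludes.

## 2. Background, Problem Definition, and Assumptions

### 2.1 Definition and Notation

We write $\mathcal P(X)$ for the probability measures on $X$, with the weak topology. For $K\subset\mathbb R^d\times\mathbb R^k$, put $K_\theta=\{w:(\theta,w)\in K\}$. Constants $C,c_0>0$ may change from line to line.

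A *solution* of $\dot u\in F(u)$ is a locally absolutely continuous function on an interval that satisfies the inclusion almost everywhere.

An *$(\epsilon,T)$-chain in $A$ from $p$ to $q$* is a finite nonempty list of solutions with values in $A$, each of duration at least $T$. The first starts within $\epsilon$ of $p$, each later one starts within $\epsilon$ of the end of its predecessor, and the last ends within $\epsilon$ of $q$. A compact set $A$ is *internally chain transitive* if such chains exist for all $p,q\in A$ and all $\epsilon,T>0$.

A set $A$ *attracts* $B$ if, for each $\epsilon>0$, all solutions from $B$ of sufficiently long duration end within $\epsilon$ of $A$.

We use the following consequence of the Arzelà–Ascoli theorem and the convergence theorem of [2, Section 1.4].

**(C)** Suppose $F$ has closed graph and convex values, and is bounded on compact sets. Then any sequence of solutions with bounded durations, lying in a fixed compact set, has a subsequence whose durations converge and whose paths converge uniformly to a solution.

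### 2.2 Problem Definition

Let $x_n=(\theta_n,w_n)\in\mathbb R^d\times\mathbb R^k$ satisfy

$$\theta_{n+1}=\theta_n+a(n)\big[h(x_n,Y_n)+M^{(1)}_{n+1}\big],\qquad w_{n+1}=w_n+b(n)\big[g(x_n,Y_n)+M^{(2)}_{n+1}\big].\tag{1}$$

We assume the following throughout.

**(A1)** The process $Y_n=(Z^{(1)}_n,A^{(1)}_n,Z^{(2)}_n,A^{(2)}_n,V_n)$ takes values in a product $\mathcal Y=S^{(1)}\times U^{(1)}\times S^{(2)}\times U^{(2)}\times\mathcal V$ of compact metric spaces. The pair $(x_n,Y_n)$ stays in a closed set $\Gamma$. For $i=1,2$,
$$P\big(Z^{(i)}_{n+1}\in\cdot\mid Z^{(i)}_m,A^{(i)}_m,x_m,\ m\le n\big)=p^{(i)}\big(\cdot\mid Z^{(i)}_n,A^{(i)}_n,x_n\big).$$

**(A2)** The maps $h$ and $g$ are continuous.

**(A3)** Each $M^{(i)}_n$ is a martingale difference sequence for a filtration $\{\mathcal F_n\}$ to which $\{x_n\}$ is adapted, and $E[\|M^{(i)}_{n+1}\|^2\mid\mathcal F_n]\le C(1+\|x_n\|^2)$.

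**(A4)** The step sizes are positive and non-increasing, with $\sum a(n)=\sum b(n)=\infty$, $\sum(a(n)^2+b(n)^2)<\infty$ and $a(n)/b(n)\to0$.

**(A5)** The kernels $p^{(i)}$ are jointly weakly continuous.

**Remark 1.** The setting of [10] is the case where $\mathcal V$ is a point, $\Gamma$ is the whole space, and $h,g$ are Lipschitz in $x$ and depend on the noise only through $Z^{(1)}$ and $Z^{(2)}$ respectively. The set-valued drifts of [16] are also covered. One takes $V_n$ to be the pair of selections divided by $1+\|x_n\|$, and lets $\Gamma$ express membership in the two closed graphs.

For $y=(z_1,\alpha_1,z_2,\alpha_2,v)$ and $\psi\in C(S^{(i)})$, define the continuous function
$$\Delta_i\psi(x,y)=\int\psi(z)\,p^{(i)}(dz\mid z_i,\alpha_i,x)-\psi(z_i).$$
Let $D(x)$ be the set of $\nu\in\mathcal P(\mathcal Y)$ that are carried by $\{y:(x,y)\in\Gamma\}$ and satisfy $\int\Delta_i\psi(x,y)\,\nu(dy)=0$ for all $i,\psi$. These are the ergodic occupation measures. The *faster inclusion* at $\theta$ is

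$$\dot w\in\hat g(\theta,w):=\Big\{\int g(\theta,w,y)\,\nu(dy):\nu\in D(\theta,w)\Big\}.\tag{2}$$

The conditions defining $D$ are convex and closed under limits in $(x,\nu)$, and $\mathcal P(\mathcal Y)$ is compact. Hence (C) applies to (2) coupled with $\dot\theta=0$.

### 2.3 The resonance rate of the step sizes

The slow and fast clocks are $t_n=\sum_{m<n}a(m)$ and $\tau_n=\sum_{m<n}b(m)$. Put $r_n=a(n)/b(n)$, and set $r(\tau)=r_n$ on $[\tau_n,\tau_{n+1})$. One unit of slow time corresponds to the fast interval
$$J_t=\Big\{\tau\ge0:\ t\le\int_0^\tau r\le t+1\Big\}.$$

**Definition 1.** The *resonance rate* $\kappa(a,b)\in[0,\infty]$ is the infimum of those $\kappa\ge0$ for which

$$\lim_{t\to\infty}\int_{J_t}\big(r(\tau+u)-e^{\kappa u}r(\tau)\big)^+d\tau=0\quad\text{for every }u>0.\tag{3}$$

Since $\int_{J_t}r=1$, replacing $\kappa$ by $\kappa'$ changes the integral by at most $|e^{\kappa u}-e^{\kappa'u}|$. A finite infimum is therefore attained.

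**Lemma 1.**

(i) $\kappa(a,b)\le\limsup_n\big(1/b(n+1)-1/b(n)\big)$.

(ii) If $\sum(r_{n+1}-r_n)^+<\infty$, then $\kappa(a,b)=0$. This holds if $r_n$ is eventually monotone, or if $a(n)\le Cb(n)^{1+\gamma}$ for some $\gamma>0$.

*Proof.* (i) Let $\kappa$ exceed the upper limit. For large $n$,
$$r_{n+1}/r_n\le b(n)/b(n+1)\le e^{\kappa b(n)}.$$
Hence $r(\tau+u)\le e^{\kappa(u+b(n))}r(\tau)$ on $[\tau_n,\tau_{n+1})$, and (3) follows.

(ii) The first claim follows from
$$\int_{\tau_n}^\infty(r(\tau+u)-r(\tau))^+d\tau\le u\sum_{m\ge n}(r_{m+1}-r_m)^+.$$
If $a\le Cb^{1+\gamma}$, then
$$r_{n+1}-r_n\le a(n+1)\Big(\frac1{b(n+1)}-\frac1{b(n)}\Big)\le C\int_{1/b(n)}^{1/b(n+1)}v^{-1-\gamma}dv,$$
and the right side is summable. ∎

Thus, whatever the slow step sizes, $b(n)=n^{-p}$ with $1/2<p<1$ gives rate $0$, and $b(n)=1/(\kappa n)$ gives rate at most $\kappa$.

### 2.4 The limiting inclusion

For compact $K\subset\mathbb R^{d+k}$, let $\mathrm{CR}_K(\theta)$ be the set of $w\in K_\theta$ such that, for all $\epsilon,T>0$, there is an $(\epsilon,T)$-chain of (2) in $K_\theta$ from $w$ to itself.

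For $\kappa\in[0,\infty]$, let $\mathcal M^K_\kappa(\theta)$ be the set of probability measures $\mu(dw,dy)=\eta(dw)\nu_w(dy)$ with the following properties.

**(M1)** $\eta$ is carried by $\mathrm{CR}_K(\theta)$.

**(M2)** $\nu_w\in D(\theta,w)$ for $\eta$-almost every $w$.

**(M3)** If $\kappa<\infty$, then for every non-negative $f\in C^1(\mathbb R^k)$,
$$\int\big[\langle\nabla f(w),g(\theta,w,y)\rangle+\kappa f(w)\big]\,\mu(dw,dy)\ge0.$$

Define
$$H^K_\kappa(\theta)=\Big\{\int h(\theta,w,y)\,\mu(dw,dy):\mu\in\mathcal M^K_\kappa(\theta)\Big\}.$$
These sets increase with $K$ and with $\kappa$.

By separability, (M2) is equivalent to the statement that $\mu$ is carried by the section of $\Gamma$ at $\theta$ and

$$\int f(w)\,\Delta_i\psi(\theta,w,y)\,\mu(dw,dy)=0\quad\text{for all continuous }f,\psi\text{ and }i=1,2.\tag{4}$$

Condition (M3) extends to any $f\in C^1$ that is non-negative only on the support of $\eta$. To see this, add a small constant to $f$ and multiply by a cut-off.

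For $\kappa=0$, applying (M3) to $C\pm f$ turns it into an equality for all $f\in C^1$. This is the infinitesimal invariance condition used in [4, 8]. For $\kappa>0$, Theorem 3(i) identifies (M3) with exponential discounting of the past.

**Lemma 2.** The maps $\mathrm{CR}_K$, $\mathcal M^K_\kappa$ and $H^K_\kappa$ have compact graphs. The last two have convex, possibly empty, values.

*Proof.* Let $(\theta_j,w_j)\to(\theta,w)$ with $w_j\in\mathrm{CR}_K(\theta_j)$, and fix $\epsilon,T$. Take $(\epsilon/3,T)$-chains from $w_j$ to itself, subdivided so that all durations lie in $[T,2T]$.

By (C), for large $j$ the endpoints of every piece are within $\epsilon/3$ of those of a solution in $K_\theta$ of duration at least $T$. These solutions form an $(\epsilon,T)$-chain from $w$ to itself. So $\mathrm{CR}_K$ has compact graph.

The support conditions, (4) and (M3) are convex in $\mu$ and closed under joint limits in $(\theta,\mu)$. All the measures live on a fixed compact set, and the remaining claims follow. ∎

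Let $\bar\theta(\cdot)$ be the piecewise linear path with $\bar\theta(t_n)=\theta_n$. Let $L$ and $A_0$ be the sets of limit points of $\{x_n\}$ and $\{\theta_n\}$ respectively.

**Theorem 1 (Slower timescale result without a fast attractor).** Assume (A1)–(A5) and put $\kappa=\kappa(a,b)$. Almost surely on $\{\sup_n\|x_n\|<\infty\}$, the following hold.

(i) For each $(\theta,w)\in L$, there is a solution of (2) on $\mathbb R$ that passes through $w$ and stays in $L_\theta$.

(ii) Every sequence of translates $\bar\theta(t+\cdot)$ with $t\to\infty$ has a subsequence converging locally uniformly to a solution on $\mathbb R$ of

$$\dot\theta\in H^L_\kappa(\theta).\tag{5}$$

(iii) The set $A_0$ is internally chain transitive for (5).

**Corollary 1.** Suppose also that (2) has a global attractor $\lambda(\theta)$ for each $\theta$, with no regularity in $\theta$. Then, on the same event, $L_\theta\subset\lambda(\theta)$. If each $\lambda(\theta)$ is a point, then $L=\{(\theta,\lambda(\theta)):\theta\in A_0\}$ and
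$$H^L_\kappa(\theta)\subset\hat h(\theta):=\Big\{\int h(\theta,\lambda(\theta),y)\,\nu(dy):\nu\in D(\theta,\lambda(\theta))\Big\}.$$

This contains Theorem 1 of [10].

## 3. Main Results

We first isolate the probabilistic part of the argument. The remaining lemmas are deterministic. They are stated for sequences of possibly different sample paths, which is what gives uniform bounds in Section 5.

A *run* is a deterministic sequence $(x_m,Y_m,M^{(1)}_{m+1},M^{(2)}_{m+1})$ that satisfies (1) and $(x_m,Y_m)\in\Gamma$.

We list countably many pairs $(c,\xi)$, indexed by $j\ge1$. The first two are $(a,M^{(1)})$ and $(b,M^{(2)})$. The others have $c\in\{a,b\}$ and
$$\xi_{m+1}=f(w_m)\big[\psi(Z^{(i)}_{m+1})-\psi(Z^{(i)}_m)-\Delta_i\psi(x_m,Y_m)\big].$$
Here $i=1,2$, $f$ ranges over monomials, and $\psi$ ranges over a countable dense subset of $C(S^{(i)})$. For the $j$th pair and an integer $R$, put
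$$e^R_j(n)=\sup\Big\{\Big\|\sum_{m=p}^{q-1}c(m)\mathbf 1_{\{\|x_m\|\le R\}}\xi_{m+1}\Big\|:\ n\le p\le q,\ \sum_{m=p}^{q-1}c(m)\le1\Big\}.$$
Also put $\beta(n)=\sum_{m\ge n}b(m)^2$.

**Lemma 3.** Almost surely, $e^R_j(n)\to0$ for all $j,R$. For fixed $j,R$ and $\delta>0$,
$$P\big(e^R_j(n)>\delta\mid x_0,\dots,x_n\big)\le C\beta(n).$$
If moreover

$$\|M^{(i)}_{m+1}\|\le C(1+\|x_m\|)\quad\text{for all }m\text{ and }i=1,2,\tag{6}$$

then the same probability is at most $C\exp(-c_0/\min\{b(n),\beta(n)\})$. The constants do not depend on the controls.

*Proof.* Each truncated sequence $\mathbf 1_{\{\|x_m\|\le R\}}\xi_{m+1}$ is a martingale difference sequence for a filtration to which $\{x_m\}$ is adapted. Its conditional second moments are bounded, and $c(m)\le Cb(m)$. Doob's inequality gives the first bound. Since $e^R_j(n)$ is non-increasing in $n$, almost sure convergence follows.

Under (6) the truncated differences are bounded. The maximal Azuma–Hoeffding inequality, applied coordinatewise to the whole tail, gives the bound $Ce^{-c_0/\beta(n)}$.

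Alternatively, apply it to the window starting at each $p\ge n$, on which $\sum c(m)^2\le c(p)$. This gives the bound
$$\sum_{p\ge n}Ce^{-2c_0/b(p)}\le Ce^{-c_0/b(n)}\sum_pe^{-c_0/b(p)}.$$
The last series converges because $e^{-c_0/b}\le Cb^2$. ∎

**Definition 2.** Let $K\subset\{\|x\|<R\}$ be compact. A *$K$-sequence* is a sequence of runs, indexed by $l$, together with finite integer intervals $[n_l,N_l]$. We require that $n_l\to\infty$ and that, evaluated on the $l$th run,
$$\max_{n_l\le m\le N_l}\operatorname{dist}(x_m,K)\to0,\qquad e^R_j(n_l)\to0\ \text{ for each }j.$$

We suppress the index of the run. Subintervals of a $K$-sequence again form a $K$-sequence. For large $l$, whenever $m\ge n_l$ and $\|x_m\|\le R$,

$$\|x_{m+1}-x_m\|\le Cb(n_l)+e^R_1(n_l)+e^R_2(n_l)=o(1).\tag{7}$$

**Lemma 4 (Limits on the two timescales).** Let $c\in\{a,b\}$. Given a $K$-sequence, put $s_m=\sum_{i=n_l}^{m-1}c(i)$, and suppose $s_{N_l}\to T\in[0,\infty)$. Along a subsequence, the measures
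$$\pi_l=\sum_{m=n_l}^{N_l-1}c(m)\,\delta_{(s_m,x_m,Y_m)}$$
converge weakly to a measure $\pi$, and the following hold.

(a) If $c=b$, there are $\theta$ and a solution $w:[0,T]\to K_\theta$ of (2) such that $\max_m\|x_m-(\theta,w(s_m\wedge T))\|\to0$. Moreover $\pi=ds\,\delta_{(\theta,w(s))}(dx)\,\nu_s(dy)$ and $\dot w(s)=\int g(\theta,w(s),y)\,\nu_s(dy)$ for almost every $s$.

(b) If $c=a$, there is a Lipschitz path $\theta(\cdot)$ such that $\max_m\|\theta_m-\theta(s_m\wedge T)\|\to0$. Moreover $\pi=ds\,\delta_{\theta(s)}(d\theta)\,\mu_s(dw,dy)$. For almost every $s$, we have $\dot\theta(s)=\int h(\theta(s),\cdot)\,d\mu_s$, and $\mu_s$ satisfies (M2) at $\theta(s)$.

*Proof.* The measures $\pi_l$ have bounded mass and live on a common compact set. Pass to a subsequence along which $\pi_l$ and $x_{n_l}$ converge. The time marginal of $\pi$ is Lebesgue measure on $[0,T]$, so $\pi=ds\,\pi_s(dx,dy)$. Also $\pi$ is carried by $\{x\in K,\ (x,y)\in\Gamma\}$.

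For continuous $F$,

$$\sum_{m<N_l:\,s_m<s}c(m)F(x_m,Y_m)\to\int_0^s\!\!\int F\,d\pi_{s'}\,ds'.\tag{8}$$

The convergence is uniform in $s\in[0,T]$, since both sides have increments bounded by $C|s-s'|+o(1)$.

The interval $[n_l,N_l]$ splits into boundedly many windows of $c$-length at most one. Hence each error sum on the clock $c$ tends to zero uniformly over subintervals.

Fix $f,\psi,i$ from the list and a subinterval $[p,q)$. Summation by parts and monotonicity of $c$ give
$$\Big|\sum_{m=p}^{q-1}c(m)f(w_m)\big[\psi(Z^{(i)}_{m+1})-\psi(Z^{(i)}_m)\big]\Big|\le Cc(n_l)+Cs_{N_l}\max_m|f(w_{m+1})-f(w_m)|.$$
The right side tends to zero by (7). Subtracting the corresponding error sum and using (8), we find that $\int f\,\Delta_i\psi\,d\pi_s$ integrates to zero over every time interval. By countability and density, for almost every $s$,

$$\int f(w)\,\Delta_i\psi(x,y)\,\pi_s(dx,dy)=0\quad\text{for all continuous }f,\psi\text{ and }i=1,2.\tag{9}$$

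Let $c=b$. The slow length of the interval tends to zero, so $\theta_m-\theta_{n_l}\to0$ uniformly. Summing the faster recursion and using (8) with $F=g$ gives uniform convergence to a path with $\dot w(s)=\int g\,d\pi_s$. This uniform convergence forces $\pi_s=\delta_{(\theta,w(s))}\otimes\nu_s$. By (9), $\nu_s\in D(\theta,w(s))$, which proves (a).

Let $c=a$. The same argument applied to the slower recursion gives $\theta(\cdot)$ and the form of $\pi$. Equation (9) is then (4), which proves (b). ∎

**Lemma 5.** In Lemma 4(b), $\mu_s$ satisfies (M1) at $\theta(s)$ for almost every $s$.

*Proof.* Let $(s,x,y)$ belong to the support of $\pi$, so that $x=(\theta(s),w)\in K$. It suffices to show that $w\in\mathrm{CR}_K(\theta(s))$.

Fix a neighbourhood of $(s,x,y)$. Its $\pi_l$-mass is bounded below for large $l$. Let $p_l$ and $q_l$ be the first and last indices contributing to this mass. Then
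$$\sum_{m=p_l}^{q_l}b(m)\ge\frac{\sum_{m=p_l}^{q_l}a(m)}{\sup_{m\ge n_l}r_m}\to\infty.$$
Shrinking the neighbourhood sufficiently slowly with $l$, we obtain
$$s_{p_l},s_{q_l}\to s,\qquad x_{p_l},x_{q_l}\to x,\qquad\tau_{q_l}-\tau_{p_l}\to\infty.$$
By Lemma 4(b), $\theta_m\to\theta(s)$ uniformly on $[p_l,q_l]$.

Fix $\epsilon,T'>0$, and cut $[p_l,q_l]$ into consecutive pieces of fast length between $T'$ and $3T'$. For large $l$, the $w$-endpoints of every piece are within $\epsilon/2$ of those of a solution of (2) in $K_{\theta(s)}$ of duration at least $T'$. Otherwise a sequence of offending pieces would contradict Lemma 4(a). These solutions form an $(\epsilon,T')$-chain from $w$ to itself. ∎

**Lemma 6.** Suppose (3) holds for a finite $\kappa$. Then in Lemma 4(b), $\mu_s$ satisfies (M3) at $\theta(s)$ for almost every $s$.

*Proof.* Fix a non-negative $f\in C^1$ and $0<s'<s''<T$. Put $F(x,y)=\langle\nabla f(w),g(x,y)\rangle$. For $n_l\le m<N_l$ and $\tau\in[\tau_m,\tau_{m+1})$, define the bounded step functions
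$$\bar f(\tau)=f(w_m),\qquad\bar F(\tau)=F(x_m,Y_m).$$
Let $J$ be the union of the intervals $[\tau_m,\tau_{m+1})$ with $s_m\in[s',s'')$. Then $\int_Jr\to s''-s'$. Since $r\to0$, the fast distance from $J$ to both $\tau_{n_l}$ and $\tau_{N_l}$ tends to infinity.

Fix $\delta>0$. Below, $o(1)$ refers to $l\to\infty$, and $C$ does not depend on $\delta$. We use three facts.

First,

$$\sup_{\tau\in J}\Big|\int_0^\delta\bar F(\tau-u)\,du-\bar f(\tau)+\bar f(\tau-\delta)\Big|\to0.\tag{10}$$

To see this, take any sequence of points $\tau\in J$ and apply Lemma 4(a) to the indices covering $[\tau-\delta,\tau]$. Along a subsequence the integral converges to
$$\int_0^\delta\langle\nabla f(w(s)),\dot w(s)\rangle\,ds=f(w(\delta))-f(w(0)),$$
and $\bar f(\tau)-\bar f(\tau-\delta)$ has the same limit.

Second, for uniformly bounded $\chi$, and uniformly in $u\in[0,\delta]$,

$$\int_Jr(\tau)\chi(\tau-u)\,d\tau=\int_Jr(\tau+u)\chi(\tau)\,d\tau+o(1).\tag{11}$$

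Indeed, the difference consists of two integrals over intervals of length at most $\delta$, on which $r=o(1)$.

Third, (11) with $\chi=1$ gives
$$\int_J|r(\tau+u)-r(\tau)|\,d\tau=2\int_J(r(\tau+u)-r(\tau))^+d\tau+o(1).$$
The interval $J$ is covered by boundedly many intervals $J_t$ with $t\to\infty$. So by (3), the upper limit of this expression is at most $2T(e^{\kappa u}-1)$. The expression is also bounded uniformly in $u\le\delta$. The reverse Fatou lemma therefore yields

$$\frac1\delta\int_0^\delta\!\!\int_J|r(\tau+u)-r(\tau)|\,d\tau\,du\le2T(e^{\kappa\delta}-1)+o(1).\tag{12}$$

Now apply (12), (11), (10), (11) and (3), in this order:
$$\begin{aligned}
\int_Jr\bar F+C(e^{\kappa\delta}-1)&\ge\frac1\delta\int_0^\delta\!\!\int_Jr(\tau+u)\bar F(\tau)\,d\tau\,du+o(1)\\
&=\frac1\delta\int_Jr(\tau)\int_0^\delta\bar F(\tau-u)\,du\,d\tau+o(1)\\
&=\frac1\delta\int_Jr(\tau)\big[\bar f(\tau)-\bar f(\tau-\delta)\big]d\tau+o(1)\\
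&=\frac1\delta\int_J\big[r(\tau)-r(\tau+\delta)\big]\bar f(\tau)\,d\tau+o(1)\\
&\ge-\frac{e^{\kappa\delta}-1}{\delta}\int_Jr\bar f+o(1).
\end{aligned}$$
The last step uses $\bar f\ge0$.

The integrals $\int_Jr\bar F$ and $\int_Jr\bar f$ are sums of the form (8) with $c=a$. Letting $l\to\infty$ and then $\delta\to0$ gives
$$\int_{s'}^{s''}\!\!\int\big[F(\theta(s),w,y)+\kappa f(w)\big]\mu_s(dw,dy)\,ds\ge0.$$
Since $s',s''$ are arbitrary, the inner integral is non-negative for almost every $s$. To finish, take a countable family of non-negative $f$ that is dense among such functions for $C^1$ convergence on compact sets. ∎

*Proof of Theorem 1.* Fix a bounded sample path on which every $e^R_j(n)$ tends to zero. Any finite intervals of this path with left endpoints tending to infinity form an $L$-sequence.

For (i), choose indices along which $x_n\to(\theta,w)$. Apply Lemma 4(a) to intervals of increasing fast length centred at these indices, and diagonalize.

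For (ii), argue in the same way on the slow clock. Lemmas 4(b), 5 and 6 show that $\mu_s\in\mathcal M^L_\kappa(\theta(s))$ for almost every $s$. Hence the limit solves (5), and it takes values in $A_0$.

For (iii) we follow [3]. Fix $p,q\in A_0$ and $\epsilon,T>0$. By (ii), for all large $t$ the path $\bar\theta(t+\cdot)$ is within $\epsilon/2$ on $[0,2T]$ of a solution in $A_0$. Choose large times $t$ and $t'\ge t+T$ at which $\bar\theta$ is within $\epsilon/2$ of $p$ and $q$ respectively. Cutting $[t,t']$ into pieces of length between $T$ and $2T$ gives the required chain. ∎

*Proof of Corollary 1.* It is enough to show that a bounded solution of (2) on $\mathbb R$ lies in $\lambda(\theta)$. By (C), its translates towards $-\infty$ have a limit that is a bounded solution. This limit enters the interior of a neighbourhood that $\lambda(\theta)$ attracts. The original solution therefore visits that neighbourhood at arbitrarily negative times, so it lies in $\lambda(\theta)$. Now apply Theorem 1(i), (M1) and (M2). ∎

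**Remark 2.** Assumption (A3) entered Theorem 1 only through $e^R_1(n),e^R_2(n)\to0$. It can be replaced there by this pathwise condition.

## 4. Discussion on the Assumptions: Sharpness of the Discount Rate

**Theorem 2 (The rate cannot be lowered).** Let $a,b$ satisfy (A4), and let $0\le\kappa<\infty$. Theorem 1(iii) holds with this $\kappa$ for every system with these step sizes if and only if $\kappa\ge\kappa(a,b)$.

*Proof.* Sufficiency follows from Theorem 1, since $H^L_\kappa$ increases with $\kappa$.

Let $\kappa<\kappa(a,b)$. Then for some $u,\delta>0$, the function $q(\tau)=(r(\tau+u)-e^{\kappa u}r(\tau))^+$ satisfies $\int_{J_t}q\ge\delta$ along a sequence $t\to\infty$. Put $E=\{\tau\ge0:q(\tau)>0\}$ and
$$\phi(\tau)=\int_{\tau-u}^\tau e^{-\kappa(\tau-\tau')}\mathbf 1_E(\tau')\,d\tau'.$$
Then $0\le\phi\le u$, and $\phi$ is Lipschitz with constant $C_1=1+\kappa u$. Almost everywhere,
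$$\phi'(\tau)+\kappa\phi(\tau)=\mathbf 1_E(\tau)-e^{-\kappa u}\mathbf 1_E(\tau-u).$$
As in (11), for intervals $J$ with left endpoints tending to infinity,

$$\int_Jr\,(\phi'+\kappa\phi)=-e^{-\kappa u}\int_Jq+o(1).\tag{13}$$

Take $d=k=1$ and no martingale noise. Use a single chain with state and control space $[-C_1,C_1]$ and kernel $p(\cdot\mid z,\alpha,x)=\delta_\alpha$. Set
$$g=z,\qquad h=z+\kappa w-\theta.$$
Choose the initial state and the controls so that $Z_n=(\phi(\tau_{n+1})-\phi(\tau_n))/b(n)$, and take $w_0=0$. Then $w_n=\phi(\tau_n)$, and $\theta_n$ is bounded.

Let $\theta(\cdot)$ be a limit of $\bar\theta(t+\cdot)$ along the chosen sequence. It is bounded and Lipschitz. By (13), it satisfies $\dot\theta+\theta=-\chi$ with $\chi\ge0$ and $\int_0^1\chi\ge e^{-\kappa u}\delta$. Therefore
$$\theta(1)=-\int_{-\infty}^1e^{s-1}\chi(s)\,ds<0,$$
and $A_0$ contains a negative point.

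On the other hand, $w\ge0$ on $L$. Condition (M3) with $f(w)=w$ gives $H^L_\kappa(\theta)\subset[-\theta,\infty)$. Solutions of (5) thus satisfy $\theta(T)\ge e^{-T}\theta(0)$, so every internally chain transitive set lies in $[0,\infty)$. Hence $A_0$ is not such a set. ∎

The next result uses neither controls nor noise in the faster recursion. Let $g=g(w)$ be $C^1$ and Lipschitz, with flow $\Phi$. Fix $\kappa\in(0,\infty]$, and put
$$b(n)=\frac1{\kappa(n+1)}\ \ (\kappa<\infty),\qquad b(n)=\frac1{(n+1)\log(n+2)}\ \ (\kappa=\infty).$$
By Lemma 1, $\kappa(a,b)\le\kappa$ for every admissible $a$.

Suppose the deterministic sequence $w_{n+1}=w_n+b(n)g(w_n)$ is bounded. Its limit set $W$ is invariant under $\Phi$. Define
$$\rho_v=\int_0^1\delta_{\Phi_{(\log u)/\kappa}(v)}\,du.$$
For finite $\kappa$ this equals $\int_0^\infty\kappa e^{-\kappa s}\delta_{\Phi_{-s}(v)}\,ds$. For $\kappa=\infty$ it equals $\delta_v$.

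**Theorem 3 (Every discounted measure occurs).** In this setting, let $\eta\in\mathcal P(W)$.

(i) The measure $\eta$ satisfies (M3) if and only if $\eta=\int\rho_v\,\nu(dv)$ for some $\nu\in\mathcal P(W)$.

(ii) For each such $\eta$, there are step sizes $a(n)$ satisfying (A4) with the following property. For every continuous $h(\theta,w)$, almost surely on $\{\sup_n\|\theta_n\|<\infty\}$, all limits of $\bar\theta(t+\cdot)$ solve
$$\dot\theta=\int h(\theta,w)\,\eta(dw).$$

*Proof.* (i) The case $\kappa=\infty$ is trivial, so let $\kappa<\infty$. Write $\mathcal Gf=\langle\nabla f,g\rangle$. Integration by parts gives $\rho_v(\mathcal Gf+\kappa f)=\kappa f(v)$, which proves sufficiency.

Conversely, suppose (M3) holds. The functional $f\mapsto\eta(\mathcal Gf+\kappa f)/\kappa$ sends $1$ to $1$ and is non-negative whenever $f\ge0$ on $W$. By the Riesz theorem it is given by some $\nu\in\mathcal P(W)$. Apply this to $f\circ\Phi_{-s}$. The bounded function $G(s)=\eta(f\circ\Phi_{-s})$ then satisfies
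$$G'(s)=\kappa G(s)-\kappa\,\nu(f\circ\Phi_{-s}).$$
Multiplying by $e^{-\kappa s}$ and integrating over $[0,\infty)$ gives $\eta(f)=\int\rho_v(f)\,\nu(dv)$.

(ii) For $u\in(0,1)$ we have $\tau_N-\tau_{\lfloor uN\rfloor}\to-(\log u)/\kappa$. Convergence of Euler's scheme on bounded time intervals gives $w_{\lfloor uN\rfloor}-\Phi_{(\log u)/\kappa}(w_N)\to0$. Integrating in $u$, for bounded continuous $f$,

$$\Sigma_N(f):=\frac1N\sum_{m<N}f(w_m)=\rho_{w_N}(f)+o(1).\tag{14}$$

Choose $v_1,v_2,\dots\in W$ such that $\sum_jj^{-1}(\rho_{v_j}(f)-\eta(f))$ converges for all $f$ in a countable dense subset of $C_c(\mathbb R^k)$. Almost every i.i.d. sample from $\nu$ has this property.

The increments of $w_N$ are $O(b(N))$, and $v_j$ is a limit point. Hence $b(N)$ has infinite sum over $\{N:\|w_N-v_j\|\le1/j\}$. We may therefore choose finite sets of positive integers $I_1<I_2<\cdots$ such that $\|w_N-v_j\|\le1/j$ on $I_j$ and $\sum_{N\in I_j}b(N)\ge1$.

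Define $\gamma_N=0$ off these sets, and put
$$\gamma_N=\frac{b(N)}{j\sum_{i\in I_j}b(i)}\quad(N\in I_j),\qquad a(m)=\sum_{N>m}\frac{\gamma_N}N.$$
The sequence $a$ is positive and non-increasing, and $\sum a(m)=\sum\gamma_N=\sum1/j=\infty$. Since $(N+1)b(N)$ is non-increasing, $\sum_{N>m}b(N)/N\le b(m)$. As $\gamma_N=o(b(N))$, it follows that $a(m)=o(b(m))$. Thus (A4) holds and $ma(m)\to0$.

Interchanging sums gives
$$\sum_{m<n}a(m)f(w_m)=\sum_{N\le n}\gamma_N\Sigma_N(f)+O(na(n)).$$
Let $[p,q)$ have bounded slow length, with $p\to\infty$. Taking $f=1$ shows that $\sum_{p<N\le q}\gamma_N$ is bounded.

For $f$ in the chosen dense set, (14) shows that $\sum_{m=p}^{q-1}a(m)(f(w_m)-\eta(f))$ differs by $o(1)$ from
$$\sum_{j:\,I_j\subset(p,q]}j^{-1}\big(\rho_{v_j}(f)-\eta(f)\big).$$
Here the at most two incomplete sets $I_j$ contribute $o(1)$. This last sum tends to zero. So in Lemma 4(b) the $w$-marginal of $\mu_s$ equals $\eta$ for almost every $s$, which proves (ii). ∎

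**Example 1 (A limit cycle).** Identify $\mathbb R^2$ with $\mathbb C$, and take
$$g(w)=iw+w\,\frac{1-|w|^2}{1+|w|^2},\qquad h(\theta,w)=w-\theta.$$
The global attractor of the fast flow is the closed unit disc, so [16] gives $\limsup|\theta_n|\le1$. Every invariant measure has mean zero, so averaging over invariant measures would give $\theta_n\to0$.

Chain recurrent points lie at the origin or on the unit circle, where $g(w)=iw$. For finite $\kappa$, apply (M3) to $f(w)=1+\operatorname{Re}(\zeta w)$ with $|\zeta|\le1$. This gives $|(\kappa+i)\int w\,d\mu|\le\kappa$. By Theorem 1, almost every bounded path satisfies

$$\limsup_n|\theta_n|\le\frac{\kappa}{\sqrt{1+\kappa^2}}\qquad\text{whenever }\kappa(a,b)\le\kappa.\tag{15}$$

This radius is exact. Without noise and with $w_0\ne0$,
$$\log|w_{n+1}|=\log|w_n|-b(n)\tanh\log|w_n|+O(b(n)^2),$$
$$\arg w_{n+1}=\arg w_n+b(n)+O(b(n)^2).$$
So $W$ is the unit circle. The mean of $\rho_v$ is $\kappa v/(\kappa+i)$. By Theorem 3, every point of the disc in (15) is the limit of $\theta_n$ for suitable monotone step sizes.

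For an explicit case, take
$$b(n)=\frac1n,\qquad a(n)=\frac{2+\cos\log n}{n\log n}\qquad(n\ge2).$$
These satisfy (A4), and $w_n=e^{i(\log n+\varphi)}+o(1)$ for some $\varphi$. The periodic function $(2+\cos\tau)(e^{i\tau}-1/4)$ has mean zero, so $\sum a(n)(e^{i\log n}-1/4)$ converges. Hence $\theta_n\to e^{i\varphi}/4\ne0$.

**Example 2 (A gain under the hypotheses of [10]).** Let one chain $Z_n\in\{-1,1\}$ drive both recursions, with $g=z$, $h=z-\theta$ and no martingale noise. From state $z$, let the chain change sign with probability $\min\{1,(z(w-\theta))^+\}$. The iterates are bounded.

The faster inclusion is $\dot w\in-\operatorname{Sign}(w-\theta)$, where $\operatorname{Sign}(0)=[-1,1]$. So (A6) of [10] holds with $\lambda(\theta)=\theta$. The slower inclusion of [10] is $\dot\theta\in[-1,1]-\theta$, which only gives $A_0\subset[-1,1]$.

If $\kappa(a,b)<\infty$, condition (M3) with $f(w)=\pm(w-\theta)$ forces $\int z\,d\mu=0$. Theorem 1 then gives $\theta_n\to0$ almost surely.

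## 5. Local Attractors and Lock-in Probability

In this section the iterates are not assumed bounded. Put $\kappa=\kappa(a,b)$. Let $\Theta\subset\mathbb R^d$ and $Q\subset\Theta\times\mathbb R^k$ be compact, and let $Q^\circ$ be the interior of $Q$ relative to $\Theta\times\mathbb R^k$.

**(B1)** We have $\|g(x,y)\|\le C(1+\|x\|)$. For each $\theta\in\Theta$ there is $T_\theta>0$ such that every solution of (2) from $Q_\theta$ satisfies $(\theta,w(s))\in Q^\circ$ at all times $s\ge T_\theta$.

**(B2)** There are compact sets $A_1\subset\operatorname{int}B$ and $B\subset\operatorname{int}\Theta$ such that, for $\dot\theta\in H^Q_\kappa(\theta)$, solutions from $B$ stay in $\operatorname{int}\Theta$ and $A_1$ attracts $B$.

Put $Q_B=\{(\theta,w)\in Q:\theta\in B\}$, and define the event
$$\mathcal E=\{x_n\in Q\text{ for all large }n,\ \operatorname{dist}(\theta_n,A_1)\to0\}.$$

**Theorem 4 (Convergence to local attractors).** Assume (A1)–(A5) and (B1).

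(i) Almost surely, if $\theta_n\in\Theta$ eventually and $x_n\in Q$ infinitely often, then $x_n\in Q$ eventually. In that case Theorem 1 applies with $L\subset Q$.

Assume also (B2).

(ii) Up to a null set, $\mathcal E=\{x_n\in Q_B\text{ infinitely often}\}$.

(iii) There are $n_*,C,c_0$, independent of the controls, such that for $n\ge n_*$, on $\{x_n\in Q_B\}$,
$$P(\mathcal E\mid x_0,\dots,x_n)\ge1-C\beta(n).$$
Under (6), this probability is at least $1-C\exp(-c_0/\min\{b(n),\beta(n)\})$.

(iv) $P(\mathcal E)>0$ if and only if $P(x_n\in Q_B)>0$ for infinitely many $n$.

*Proof.* We first make $T_\theta$ uniform. By linear growth and (C), for $\theta'\in\Theta$ near $\theta$, every solution from $Q_{\theta'}$ with duration in $[T_\theta,2T_\theta]$ ends in $Q^\circ$. By subdivision the same holds for all durations at least $T_\theta$. A finite cover of $\Theta$ then gives a single time $T_f$ that works in (B1).

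Choose an integer $R$ such that solutions from $Q$ stay in $\{\|x\|\le R-3\}$ up to time $3T_f$.

Consider any sequence of runs with

$$n_l\to\infty,\qquad x_{n_l}\in Q,\qquad e^R_j(n_l)\to0\ \text{ for each }j.\tag{16}$$

Let $N_l\le\infty$ be the last index up to which $\theta_m$, $m\ge n_l$, has remained in $\Theta$.

*Step 1: the faster iterate.* We claim that the following holds for large $l$. If $n_l\le p\le q\le N_l$, $x_p\in Q$ and $\tau_q-\tau_p\le3T_f$, then $\|x_q\|\le R-2$. If in addition $\tau_q-\tau_p\ge T_f$, then $x_q\in Q$.

Suppose not. Along a subsequence, choose an offending $p_l$ and the first offending $q_l$. By (7), the intervals $[p_l,q_l]$ form a $K$-sequence for $K=\{\|x\|\le R-1\}$. Lemma 4(a) gives a solution from $Q$ of duration at most $3T_f$. Either its endpoint has norm at least $R-2$, or its duration is at least $T_f$ and it ends outside $Q^\circ$. Both are impossible, which proves the claim.

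Let $n'_l$ be the first index with $\tau_{n'_l}\ge\tau_{n_l}+T_f$. By induction from the claim,

$$x_m\in Q\qquad\text{for }n'_l\le m\le N_l.\tag{17}$$

To prove (i), take a single sample path on which all errors tend to zero, and let $n_l$ be its visit times to $Q$. Then $N_l=\infty$ for large $l$, and (17) applies.

*Step 2: the slower iterate.* Assume (B2), and suppose also that $\theta_{n_l}\in B$. On $[n_l,n'_l\wedge N_l]$ the iterates are bounded by $R$ and the elapsed slow time is $o(1)$. So $\theta_m$ moves by $o(1)$ there. By (7) and $B\subset\operatorname{int}\Theta$, it follows that $n'_l<N_l$ for large $l$.

Choose $T_s>0$ such that solutions of $\dot\theta\in H^Q_\kappa(\theta)$ from $B$ lie in $\operatorname{int}B$ at time $T_s$. For an index $p$, let $p^+$ be the first index with $t_{p^+}\ge t_p+T_s$. We claim that for large $l$, every $p\in[n_l,N_l]$ with $\theta_p\in B$ satisfies $p^+<N_l$ and $\theta_{p^+}\in B$.

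Suppose not, and choose offending indices $p_l$. By (17), the intervals $[p_l\vee n'_l,\ p_l^+\wedge N_l]$ form a $Q$-sequence. Lemmas 4(b), 5 and 6 give a limiting solution of $\dot\theta\in H^Q_\kappa(\theta)$ that starts in $B$. Along a subsequence, one of two cases occurs.

- If $N_l\le p_l^+$, then by (7) the solution ends on $\partial\Theta$.
- If $p_l^+<N_l$, then it has duration $T_s$ and ends outside $\operatorname{int}B$.

Both contradict (B2), which proves the claim.

Call a run *trapped* if $x_m\in Q$ eventually and $\theta_m$ visits $B$ infinitely often, eventually with slow-time gaps at most $T_s+1$. Iterating the claim gives $N_l=\infty$, so the $l$th run is trapped for all large $l$.

*Step 3: conclusions.* Almost every trapped sample path belongs to $\mathcal E$. Indeed, by Theorem 1(ii), each point of $A_0$ equals $\theta(0)$ for a limit path that solves $\dot\theta\in H^Q_\kappa(\theta)$ on $\mathbb R$. This path meets $B$ at arbitrarily negative times. Since $A_1$ attracts $B$, we get $\theta(0)\in A_1$.

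For (ii), apply Steps 1 and 2 to a single sample path and its visit times to $Q_B$. Conversely, on $\mathcal E$ we have $x_n\in Q_B$ eventually.

For (iii), there is an integer $n_*$ such that a run is trapped whenever, for some $n\ge n_*$,
$$x_n\in Q_B\qquad\text{and}\qquad\max_{j\le n_*}e^R_j(n)\le1/n_*.$$
Otherwise, one counterexample for each integer would give a sequence of untrapped runs satisfying (16) with $\theta_{n_l}\in B$, contrary to Step 2. Lemma 3 and a union bound over $j\le n_*$ now give (iii).

Part (iv) follows from (ii) and (iii), because $\beta(n)\to0$. ∎

**Remark 3.** Suppose $g$ has linear growth and, for each $\theta\in\Theta$, a point $\lambda(\theta)$ with $(\theta,\lambda(\theta))\in Q^\circ$ attracts $Q_\theta$. Then (B1) holds and $\mathrm{CR}_Q(\theta)\subset\{\lambda(\theta)\}$, so it is enough to check (B2) for $\hat h$. Almost surely on $\mathcal E$, Theorem 1(i) gives $L\subset\{(\theta,\lambda(\theta)):\theta\in A_1\}$.

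The local result [10, Theorem 2] assumes bounded iterates and a unique ergodic occupation measure for the faster noise. It also requires $w_n$ to remain eventually in a compact subset of the intersection of all the basins. Theorem 4 needs only infinitely many visits to a region that may depend on $\theta$.

## 6. Conclusion

Without any hypothesis on the faster dynamics, the slower iterate is governed by discounted occupation measures on the fast chain recurrent set. The resonance rate of the step sizes is the smallest discount rate that is valid for all systems. The same pathwise argument gives convergence to local attractors and lock-in bounds for fully coupled recursions with controlled Markov noise.

The sharpness results do not say that every admissible measure occurs in every noisy system, and identifying the measures selected by non-degenerate noise is a separate problem. The constants in Theorem 4 come from compactness and are not explicit. Non-compact noise spaces are not treated here.
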